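# Loss Minimization with Heavy Tails: The Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the best approximation factor that can be guaranteed with high probability for smooth and strongly convex losses, when the only moment assumption is that the optimal loss is finite. For non-negative, convex, $\beta$-smooth losses whose expectation is $\alpha$-strongly convex, the factor attainable from $n$ examples with probability $1-\delta$ is
$$1+(2+o(1))\,\frac{\beta}{\alpha}\cdot\frac{\log(1/\delta)}{n}.$$
The upper bound holds in every Banach space, and the estimator is not given the norm, $\alpha$, $\beta$, or the optimal loss. The matching lower bound holds already for least squares on the real line. Compared with the theorem of Hsu and Sabato, the bound loses a condition number and the smoothness constant of the norm. In addition, the sample size needed for empirical strong convexity is no longer multiplied by $\log(1/\delta)$.

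## 1 Introduction

An estimator $\hat w$ for a non-negative loss can be judged by its approximation factor, the ratio of its expected loss $L(\hat w)$ to the optimal value $L_\star$. This criterion is free of scale, and it remains meaningful for heavy-tailed data. For such data, however, empirical risk minimization can have an approximation factor that grows polynomially in the inverse failure probability $1/\delta$ (Catoni, 2012).

Hsu and Sabato (2016) showed that logarithmic growth is possible. Suppose that each loss is $\beta$-smooth, that $L$ is $\bar\beta$-smooth, and that the dual norm is $\gamma$-smooth. Suppose also that the empirical loss on $n_\alpha$ or more examples is $\alpha$-strongly convex with probability at least $1/2$. For $n\ge Cn_\alpha\log(1/\delta)$, their generalized median of means satisfies, with probability $1-\delta$,
$$L(\hat w)\le\Big(1+C\,\frac{\gamma\bar\beta}{\alpha}\cdot\frac{\kappa\lceil\log(1/\delta)\rceil}{n}\Big)L_\star,\qquad \kappa:=\frac\beta\alpha. \tag{1}$$
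The closest later result is due to Davis, Drusvyatskiy, Xiao and Zhang (2021). In Euclidean space, their proximal boosting method replaces the factor $\bar\beta/\alpha$ by a polylogarithm of the condition numbers.

Other work bounds the additive error in terms of the gradient noise. This includes gradient truncation (Nazin et al., 2019; Gorbunov et al., 2020; Das et al., 2024), tournaments (Lugosi and Mendelson, 2020; Bartl and Mendelson, 2022), and the minimax rates for nonsmooth problems of Zhang et al. (2026). Several of these bounds adapt to the noise covariance and can be smaller than ours on particular distributions, but they do not identify leading constants. Such constants are known for a scalar mean, both with known variance (Catoni, 2012; van Parys and Zwart, 2026) and with unknown variance (Lee and Valiant, 2022). The latter result settles our problem for the loss $(z-w)^2$ on the real line, where $\kappa=1$.

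We settle it for general smooth convex losses: the product $C\gamma\bar\beta/\alpha$ in (1) can be replaced by $2+o(1)$, and by nothing smaller. The table shows the resulting sample sizes for a factor of $1+\varepsilon$, with $\varepsilon\le1$.

| | Space | Sample size |
|---|---|---|
| Hsu and Sabato | $\gamma$-smooth dual | $O\big((n_\alpha+\gamma\bar\beta\kappa/(\alpha\varepsilon))\log(1/\delta)\big)$ |
| Davis et al. | Euclidean | $(n_\alpha+\kappa/\varepsilon)\log(1/\delta)\cdot\operatorname{polylog}\kappa$ |
| This work | Banach | $O\big(n_\alpha+\kappa\log(1/\delta)/\varepsilon\big)$, with leading constant $2$ |

Our estimator spends almost all of the sample on one gradient, taken at a pilot point. It estimates this gradient with the weights of Lee and Valiant, computed from loss values. It then minimizes a linearly corrected loss on the remaining examples, as in variance reduction (Johnson and Zhang, 2013; Frostig et al., 2015). The analysis uses the strong convexity of the loss itself wherever smoothness of the dual norm would usually be needed.

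## 2 Overview of Main Results

### 2.1 Preliminaries

Let $(\mathbb X,\|\cdot\|)$ be a Banach space with dual norm $\|\cdot\|_*$. To avoid questions of measurability, we take both spaces to be separable. For a differentiable $f$, write
$$D_f(w,w'):=f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle .$$
The function $f$ is *$\beta$-smooth* if $D_f(w,w')\le\frac\beta2\|w-w'\|^2$ for all $w,w'$. It is *$\alpha$-strongly convex* if $D_f(w,w')\ge\frac\alpha2\|w-w'\|^2$ for all $w,w'$.

The examples are independent copies of $Z$, and $\ell(z,w)\ge0$ is a loss. Let $L(w):=\mathbb E\ell(Z,w)$, which we assume is finite, and let $L_T$ be the average loss on a sample $T$. We write $w_\star$ for the minimizer of $L$, and set $L_\star:=L(w_\star)$ and $F:=L-L_\star$. The letter $C$ denotes universal constants.

**Assumption 1.** Each $\ell(z,\cdot)$ is convex and $\beta$-smooth, and $L$ is $\alpha$-strongly convex.

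**Assumption 2.** For an i.i.d. sample $T$ of any size $|T|\ge n_0$, the function $L_T$ is $(\alpha/2)$-strongly convex with probability at least $1/2$.

The strong convexity hypothesis of (1) implies Assumption 2 with $n_0=n_\alpha$. By the law of large numbers, it also implies that $L$ is $\alpha$-strongly convex.

### 2.2 Convex Loss Minimization

**Theorem 1.** *Let $\delta\in(0,1)$ and $\eta\in(0,1]$. Suppose that Assumptions 1 and 2 hold, and that*
$$n\ge C\Big(\frac{n_0}{\eta}+\frac{\kappa\log(2/\delta)}{\eta^4}\Big).$$
*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$L(\hat w)\le\bigg(1+(2+\eta)\,\frac{\kappa\big(\sqrt{\log(1/\delta)}+52\big)^2}{n}\bigg)L_\star .$$

The only parameters of Algorithm 1 are $\delta$ and $\eta$. It never evaluates a norm, so the theorem may be applied with whichever norm is most favorable.

**Theorem 2.** *Let $\kappa\ge d\ge1$, $n\ge1$ and $\delta\in(0,1/4)$. For every estimator there is a least squares problem in $\mathbb R^d$, satisfying Assumptions 1 and 2 with $\alpha=1$, $\beta=\kappa$ and $n_0=\lceil8\kappa\log(2d)\rceil$, such that with probability greater than $\delta$,*
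$$L(\hat w)>\bigg(1+\frac{\kappa\big(\sqrt{2\log(1/(2\delta))}-1\big)^2}{n}\bigg)L_\star .$$

The two bounds agree to first order when $\delta\to0$ and $n/(n_0+\kappa\log(1/\delta))\to\infty$. The convergence is uniform in $\kappa$, the space and the loss.

The proof of (1) does not use convexity of the individual losses, and it allows $n<\kappa\log(1/\delta)$. The factor $\gamma\bar\beta/\alpha$ can be removed in that generality too, with an unspecified constant.

**Theorem 3.** *Suppose that each $\ell(z,\cdot)$ is $\beta$-smooth, not necessarily convex, and that $L_T$ is $\alpha$-strongly convex with probability at least $1/2$ whenever $|T|\ge n_\alpha$. There is an estimator, depending on $\delta,\alpha,\beta$ and the norm, such that for $n\ge Cn_\alpha\log(2/\delta)$, with probability at least $1-\delta$,*
$$L(\hat w)\le\big(1+C\kappa\log(2/\delta)/n\big)L_\star .$$

### 2.3 Least Squares Linear Regression

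Let $\ell((x,y),w)=\frac12(\langle x,w\rangle-y)^2$, and assume of the response only that $\mathbb EY^2<\infty$.

**Corollary 4.**

*(a) Let $X\in\mathbb R^d$ have invertible second moment matrix $\Sigma$, with $X^\top\Sigma^{-1}X\le R^2$ almost surely. The bound of Theorem 1 holds with $\kappa=R^2$ for $n\ge C\eta^{-4}R^2\log(2d/\delta)$.*

*(b) Let $X$ lie in a Hilbert space with $\|X\|\le V$ almost surely, and add $\frac\lambda2\|w\|^2$ to the loss. The bound of Theorem 1 holds for the regularized loss with $\kappa=1+V^2/\lambda$ for $n\ge C\eta^{-4}\kappa\log(2/\delta)$.*

In part (a), the leading constant is optimal by the construction in Section 5.2.

## 3 The Core Techniques

This section develops two probabilistic tools. Here and in Section 4, $t$ is a positive integer. We use two standard consequences of Chernoff's bound: if $U$ is a sum of independent $[0,1]$-valued variables, then
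$$\Pr[U\ge2\,\mathbb EU+t]\le e^{-t},\qquad \Pr[U\le\tfrac12\mathbb EU-t]\le e^{-t}. \tag{2}$$

### 3.1 Warm-up: A Scalar Inequality

Let $a(y):=\min\{y^2/6,1\}$. The case $x=\pm y$ of the next lemma is essentially the key inequality of Lee and Valiant (2022), and the choice of multipliers in its first case follows theirs. We give a full proof in the form we need.

**Lemma 5.** *For every $u>0$ there is $p\in[\min\{u,1\},3/2]$ such that, with $A:=p/u$, for all $|x|\le y$,*
$$\exp\big(Ax(1-a(y))+3(1-p)a(y)\big)\le1+Ax+\frac{A^2y^2}{2p}.$$

**Proof.** The left side is convex in $x$ and the right side is affine. It therefore suffices to take $x=y$ and let $y$ range over $\mathbb R$. Write $q(y):=1+Ay+A^2y^2/(2p)$, and note that $q\ge1-p/2\ge1/4$.

First suppose $u\le3/\sqrt2$. Let $A\in[1/\sqrt2,\sqrt2)$ solve $uA=2-A^2$, and set $s=A^2$ and $p=2-s$. If $u\le1$, then $A\ge1$ and $p\ge u$. Otherwise $A<1$ and $p>1$.

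For $|y|\le\sqrt6$ we must show that
$$h(y):=\log q(y)-A(y-y^3/6)-(s-1)y^2/2\ge0.$$
Differentiating and factoring gives
$$h'(y)=\frac{y\,(Ay+2)\,(Ay-2(s-1))^2}{4p\,q(y)}.$$
Thus the minimum of $h$ on $[-\sqrt6,\sqrt6]$ is either $h(0)=0$ or $h(-\sqrt6)$. Since $\sqrt{6s}\le1+3s/2$,
$$h(-\sqrt6)=\log\Big(1-\sqrt{6s}+\frac{3s}{2-s}\Big)-3(s-1)\ge\log\frac{3s^2}{2(2-s)}-3(s-1).$$
The last expression has derivative $(s-1)(3s-4)/(s(2-s))$, so its minimum on $[1/2,2)$ is at $s=1/2$ or $s=4/3$. Its values there, $3/2-\log4$ and $\log4-1$, are both positive.

For $|y|\ge\sqrt6$, the left side of the claimed inequality is constant. The right side increases with $|y|$, because the vertex of $q$ is $-u\in[-\sqrt6,0]$. This completes the first case.

Now suppose $u>3/\sqrt2$, and take $p=3/2$, so that $A<1/\sqrt2$. Put $y'=\sqrt2Ay$, and consider the affine function $b\mapsto Ay(1-b)-3b/2$. At $b=a(y')$ it is at most $\log q(y)$, by the case $s=1/2$ applied to $y'$. At $b=1$ it is also at most $\log q(y)$, since $e^{-3/2}<1/4$. As $a(y')\le a(y)\le1$, the same holds at $b=a(y)$. ∎

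### 3.2 Generalization to Arbitrary Banach Spaces

Given vectors $g_1,\dots,g_N$ and numbers $y_1,\dots,y_N\ge0$, define for $\tau>0$
$$S(\tau):=3\sum_{i=1}^Na(y_i/\tau),\qquad \hat g(\tau):=\frac1N\sum_{i=1}^N\big(1-a(y_i/\tau)\big)g_i,$$
and let $\hat g(0)$ be the limit as $\tau\downarrow0$. The *weighted mean* is $\hat g:=\hat g(\hat\tau)$, where $\hat\tau:=\inf\{\tau>0:S(\tau)\le t\}$. It is unchanged if all the $y_i$ are multiplied by the same positive number.

**Proposition 6.** *Let $(g_i,y_i)$ be i.i.d. copies of $(g,y)$, where $g$ lies in a separable Banach space, $\|g\|\le y$, and $\mathbb Ey^2\le\sigma^2$ with $\sigma>0$. Let $\bar g$ be the ordinary sample mean. For any convex, $1$-Lipschitz function $\Phi$, with probability at least $1-2e^{-t}$,*
$$\Phi(\hat g-\mathbb Eg)\le\mathbb E\Phi(\bar g-\mathbb Eg)+\frac{\sigma(\sqrt{2t}+40)}{\sqrt N}.$$

**Proof.** Let $\tau_0:=\sigma\sqrt{N/(2t)}$.

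*A fixed scale.* Fix $\tau>0$, write $a_i=a(y_i/\tau)$, and take $p$ and $A$ from Lemma 5 with $u=\tau_0/\tau$. We modify the martingale of Yurinskii (1974) by leaving the future terms unweighted. With independent copies $g_j'$ of $g$, and $\mathbb E'$ the expectation over them, set
$$V_i:=N\,\mathbb E'\Phi\Big(\frac1N\sum_{j\le i}(1-a_j)g_j+\frac1N\sum_{j>i}g_j'-\mathbb Eg\Big).$$
Then $V_0=N\,\mathbb E\Phi(\bar g-\mathbb Eg)$ and $V_N=N\Phi(\hat g(\tau)-\mathbb Eg)$.

Condition on the first $i-1$ pairs. Regard $V_i$ as a function of its $i$-th summand $(1-a_i)g_i$, subtract its value at zero, and call the result $\varphi$. This function is convex and $1$-Lipschitz, with $\varphi(0)=0$. Hence
$$V_i-V_{i-1}=\varphi((1-a_i)g_i)-\mathbb E\varphi(g)\le(1-a_i)\varphi(g_i)-\mathbb E\varphi(g).$$
Apply Lemma 5 to $\varphi(g_i)/\tau$ and $y_i/\tau$. Since $A/\tau=p/\tau_0$ and $1+x\le e^x$, conditionally on the past,
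$$\mathbb E\exp\Big(\frac p{\tau_0}(V_i-V_{i-1})+3(1-p)a_i\Big)\le\exp\Big(\frac{p\sigma^2}{2\tau_0^2}\Big)=e^{pt/N}.$$
By Markov's inequality, except with probability $e^{-t}/(12t)$,
$$\frac p{\tau_0}(V_N-V_0)\le pt+t+\log(12t)+(p-1)S(\tau). \tag{3}$$

*The selected scale.* With probability at least $1-e^{-t}$, inequality (3) holds at all the grid points $\tau=j\tau_0/t$, for $j=1,\dots,12t$. At each of them $p\ge1/12$. Moreover, $N\,\mathbb Ea(y/(12\tau_0))\le t/432$, so
$$\Pr[S(12\tau_0)>t]\le\exp\big(-2t+(e^6-1)t/432\big)\le e^{-t}.$$
We may therefore assume $\hat\tau\le12\tau_0$. Let $\tau$ be the smallest grid point with $\tau\ge\hat\tau$.

We claim that $(p-1)S(\tau)\le(p-1)t+2$. For $p\ge1$ this follows from $S(\tau)\le t$. If $p<1$, then $\tau>\tau_0$, so $\hat\tau>(1-1/t)\tau$. In particular $\hat\tau>0$, and $S(\hat\tau)=t$ by continuity. Thus $S(\tau)\ge(\hat\tau/\tau)^2t\ge t-2$, which proves the claim. Now (3) gives
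$$V_N-V_0\le\tau_0\big(2t+12\log(12t)+24\big).$$

It remains to account for rounding. The derivative of $r\mapsto(1-a(y_i/r))y_i$ lies between $0$ and $2\sqrt6\,a(y_i/r)$, and $S(r)\le t$ for $r>\hat\tau$. Hence $N\|\hat g(\tau)-\hat g\|\le2t(\tau-\hat\tau)\le2\tau_0$. The result follows because $12\log(12t)+26\le40\sqrt{2t}$ for $t\ge1$. ∎

### 3.3 Lower Tails of Monotone Statistics

The next lemma will raise the probability in Assumption 2. Related inequalities are known for Bernoulli variables (Alon et al., 2024) and Poisson processes (Nourdin et al., 2020).

**Lemma 7.** *Let $M$ be a function of finite multisets, such that adding one element increases $M$ by an amount in $[0,1]$. If $T_j$ denotes an i.i.d. sample of size $j$, then*
$$\Pr\big[M(T_{2j})\le\mathbb EM(T_j)-2t\big]\le e^{-t}.$$

**Proof.** Let $V_i:=\mathbb E'M(Z_1,\dots,Z_{2i},Z'_{i+1},\dots,Z'_j)$, where the primed examples are independent copies. Condition on $Z_1,\dots,Z_{2i-2}$. Let $\varphi(z)\in[0,1]$ be the expected increase in $M$ from adding $z$ to these examples together with $Z'_{i+1},\dots,Z'_j$. By monotonicity,
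$$V_i-V_{i-1}\ge W:=\max\{\varphi(Z_{2i-1}),\varphi(Z_{2i})\}-\mathbb E\varphi(Z).$$
Let $v$ be the variance of $\varphi(Z)$. Then $\mathbb EW=\frac12\mathbb E|\varphi(Z_{2i-1})-\varphi(Z_{2i})|\ge v$ and $\mathbb EW^2\le2v$. Since $|W|\le1$, we get $\mathbb Ee^{-W/2}\le1-\mathbb EW/2+\mathbb EW^2/4\le1$. Thus $\mathbb Ee^{-(V_j-V_0)/2}\le1$, and Markov's inequality completes the proof. ∎

## 4 Minimizing Strongly Convex Losses

### 4.1 Preliminaries

We collect some standard facts. The first is the self-bounding property of smooth losses (Srebro et al., 2010).

**Lemma 8.**

*(a) If $f\ge0$ is $\beta$-smooth, then $\|\nabla f\|_*^2\le2\beta f$, and $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz.*

*(b) If $f$ is convex and $\beta$-smooth, then $\|\nabla f(w)-\nabla f(w')\|_*^2\le2\beta D_f(w,w')\le\beta^2\|w-w'\|^2$.*

*(c) If $H$ is $\mu$-strongly convex with minimizer $x$, and $f$ is convex, then*
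$$\min(H+f)\ge H(x)+f(x)-\|\nabla f(x)\|_*^2/(2\mu).$$

*(d) If $H$ is $\mu$-strongly convex with $\min H=H(0)=0$, and $g_i$ are independent centered dual vectors, then*
$$-\mathbb E\min_v\Big\{H(v)+\sum_i\langle g_i,v\rangle\Big\}\le\sum_i\frac{\mathbb E\|g_i\|_*^2}{2\mu}.$$

**Proof.** For (a), the quadratic upper bound on $f$ at $w$ has a non-negative minimum, which gives the gradient bound. It follows that $f(w')\le(\sqrt{f(w)}+\sqrt{\beta/2}\,\|w-w'\|)^2$. For (b), apply (a) to $D_f(\cdot,w')$. For (c), bound $H$ below by $H(x)+\frac\mu2\|\cdot-x\|^2$ and $f$ by its tangent at $x$. For (d), apply (c) one term at a time; each $g_i$ is independent of the preceding minimizer. ∎

Part (a) and dominated convergence give $\nabla L=\mathbb E\nabla\ell(Z,\cdot)$.

### 4.2 Averaged Empirical Loss Minimization

Given convex functions $f_1,\dots,f_{3m}$, let $\mathrm{AVG}(f_1,\dots,f_{3m})$ be the average of the minimizers of $\sum_{j\le i}f_j$ over $i=2m,\dots,3m-1$. We analyze it by online-to-batch conversion (Kakade and Tewari, 2008), with a stopping argument like that of Gorbunov et al. (2020). The initial gap is controlled by pairing the curvature of each of two groups with the noise of the other.

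**Proposition 9.** *Let $f_1,\dots,f_{3m}$ be i.i.d. convex $\beta$-smooth functions whose expectation $\bar f$ is minimized at $x_\star$. Suppose that $g_i:=\nabla f_i(x_\star)$ satisfies $\mathbb E\|g_i\|_*^2\le s^2$ and $\|g_i\|_*^2\le s^2m/t$, and that $m\ge1024\beta t/\mu$ for some $\mu>0$. Let $\mathcal E$ be the event that $\sum_{i\le m}f_i$ and $\sum_{m<i\le2m}f_i$ are both $\mu m$-strongly convex. Then on $\mathcal E$, outside an event of probability $3e^{-t}$,*
$$\bar f(\mathrm{AVG}(f_1,\dots,f_{3m}))-\bar f(x_\star)\le\frac{4096\,s^2t}{\mu m}.$$

**Proof.** If $s=0$, all the minimizers equal $x_\star$ on $\mathcal E$. Otherwise set $\Lambda:=s^2/\mu$.

*Claim.* Let $\Psi$ be a fixed $\mu m$-strongly convex function, and let $f_1,\dots,f_m$ be as in the statement. Let $x_i$ minimize $H_i:=\Psi+\sum_{j\le i}f_j$, and put
$$\Delta_i:=H_i(x_\star)-H_i(x_i),\qquad F_i:=\bar f(x_{i-1})-\bar f(x_\star).$$
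If $256\le K\le1024$ and $\Delta_0\le K\Lambda t/2$, then $\Delta_m+\frac14\sum_{i\le m}F_i\le K\Lambda t$ with probability at least $1-e^{-t}$.

To prove the claim, let
$$U_i:=-\langle g_i,x_{i-1}-x_\star\rangle,\qquad D_i:=D_{f_i}(x_{i-1},x_\star),\qquad Q_i:=\|g_i\|_*^2/(\mu m).$$
Lemma 8(b) gives $\|\nabla f_i(x_{i-1})\|_*^2\le2\|g_i\|_*^2+4\beta D_i$. By Lemma 8(c),
$$\Delta_i-\Delta_{i-1}\le U_i-D_i+\frac{\|\nabla f_i(x_{i-1})\|_*^2}{2\mu m}\le Y_i:=U_i-\frac{D_i}2+Q_i .$$

Suppose that $\Delta_{i-1}\le K\Lambda t$. Then $\|x_{i-1}-x_\star\|^2\le2K\Lambda t/(\mu m)$, so $|U_i|\le\sqrt{2K}\Lambda$ and $D_i,Q_i\in[0,\Lambda]$. Conditionally on the past,
$$\mathbb EU_i=0,\qquad\mathbb EU_i^2\le2K\Lambda^2t/m,\qquad\mathbb ED_i=F_i,\qquad\mathbb EQ_i\le\Lambda/m .$$
With $\theta:=1/(2\sqrt K\Lambda)$ we have $|\theta Y_i|\le1$, and therefore
$$\log\mathbb Ee^{\theta Y_i}\le\theta\Big(\frac\Lambda m-\frac{F_i}2\Big)+3\theta^2\Big(\frac{2K\Lambda^2t}m+\frac{\Lambda F_i}4+\frac{\Lambda^2}m\Big)\le-\frac{\theta F_i}4+\frac{3t}m .$$

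Let $\nu$ be the first index with $\Delta_\nu>K\Lambda t$. Apply the maximal inequality for non-negative supermartingales to the process stopped at $\nu$. With probability at least $1-e^{-t}$, all $i\le\min\{m,\nu\}$ satisfy
$$\Delta_i+\tfrac14\sum_{j\le i}F_j\le\Delta_0+4t/\theta\le K\Lambda t .$$
This forces $\nu>m$ and proves the claim.

*Application.* For $k=1,2$, let $\Psi_k$ and $G_k$ be the sums of $D_{f_i}(\cdot,x_\star)$ and of $g_i$, respectively, over the $k$-th group of $m$ indices. Then
$$\sum_{i\le2m}\big(f_i(x)-f_i(x_\star)\big)=\big[\Psi_1(x)+\langle G_2,x-x_\star\rangle\big]+\big[\Psi_2(x)+\langle G_1,x-x_\star\rangle\big]. \tag{4}$$
Condition on the first group, and suppose that $\Psi_1$ is $\mu m$-strongly convex. Apply the claim to $\Psi_1$ and the linear functions $\langle g_i,\cdot\rangle$ of the second group, with $\Delta_0=0$ and $K=256$. Except with probability $e^{-t}$, the first bracket is at least $-256\Lambda t$ for all $x$. The second bracket is symmetric.

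On these events, $\Psi:=\sum_{i\le2m}f_i$ has $\Delta_0\le512\Lambda t$. Apply the claim to this $\Psi$ and the third group, with $K=1024$, to get $\sum_iF_i\le4096\Lambda t$. Jensen's inequality completes the proof. ∎

### 4.3 The Estimator

If a minimizer requested below does not exist, an arbitrary point is used instead. This does not happen on the events considered in the analysis.

> **Algorithm 1.** *Input:* $n$ examples, $\delta$ and $\eta$.
>
> Set $t:=\lceil\log(18/\delta)\rceil$, $m:=2\lfloor\eta n/64\rfloor$ and $N:=n-8m$. Split the sample into $T_1,\dots,T_5$, of sizes $m,m,3m,N,3m$.
>
> 1. Let $w_0$ minimize the sum of the $m-3t$ smallest values of $\ell(z,w)$, $z\in T_1$.
> 2. Let $b$ be the $3t$-th largest value of $\ell(z,w_0)$, $z\in T_2$.
> 3. Let $w_1$ be AVG of the functions $\ell(z,\cdot)\,\mathbf 1\{\ell(z,w_0)\le b\}$, $z\in T_3$.
> 4. Let $\hat g$ be the weighted mean of $\nabla\ell(z,w_1)$, $z\in T_4$, with $y=\sqrt{\ell(z,w_1)}$.
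> 5. Return $\hat w:=$ AVG of the functions $\ell(z,\cdot)+\langle\hat g-\nabla\ell(z,w_1),\cdot\rangle$, $z\in T_5$.

Step 1 is the trimming rule of Rousseeuw (1984), applied to a general loss.

### 4.4 Analysis

Set $\epsilon:=\kappa t/m$ and $\mu:=\alpha/16$. Under the hypotheses of Theorem 1, we have $m\ge2n_0$, and we may take $\epsilon$ smaller than any given universal constant.

**Lemma 10.** *For an i.i.d. sample of size $m$, with probability at least $1-e^{-t}$, the sum of the losses is $\mu m$-strongly convex, and remains so after deleting any set of at most $17t$ examples.*

**Proof.** Let
$$M(T):=\inf_{w\ne w'}\sum_{z\in T}\frac{2D_{\ell(z,\cdot)}(w,w')}{\beta\|w-w'\|^2}.$$
Each summand lies in $[0,1]$, so Lemma 7 applies. Assumption 2 gives $\mathbb EM(T_{m/2})\ge m/(8\kappa)$. With probability at least $1-e^{-t}$, the modulus of strong convexity after deletion is thus at least $\alpha m/8-19\beta t\ge\mu m$. ∎

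If $L_\star=0$, every loss vanishes at $w_\star$ almost surely. By Lemma 10, $w_0=w_1=\hat w=w_\star$ with probability at least $1-5e^{-t}$. From now on we assume $L_\star>0$.

**Lemma 11.** *With probability at least $1-11e^{-t}$, $F(w_1)\le C\epsilon L_\star$.*

**Proof.** Let $b_\star:=mL_\star/t$, so that $\kappa L_\star=\epsilon b_\star$. By (2), each of $T_1$ and $T_2$ satisfies
$$\sum_z\min\{\ell(z,w_\star)/b_\star,1\}<3t \tag{5}$$
except with probability $e^{-t}$. In that case fewer than $3t$ losses at $w_\star$ exceed $b_\star$, and the others sum to at most $3mL_\star$.

*Step 1.* Assume also the event of Lemma 10 for $T_1$. The trimmed sum is then a minimum of finitely many strongly convex functions, so $w_0$ exists. The trimmed sum is at most $3mL_\star$ at $w_\star$, and hence at $w_0$.

Let $H$ be the total loss of the examples retained at both points. It is non-negative and $\mu m$-strongly convex. Evaluating it at the midpoint gives $0\le3mL_\star-\mu m\|w_0-w_\star\|^2/8$, and so
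$$\tfrac\beta2\|w_0-w_\star\|^2\le192\,\epsilon b_\star\le b_\star. \tag{6}$$

*Step 2.* By (5), (6) and Lemma 8(a), $b\le4b_\star$. Choose $b_0$ with
$$\Pr[\ell(Z,w_0)>b_0]\le8t/m\le\Pr[\ell(Z,w_0)\ge b_0].$$
By (2), $b\ge b_0$ except with probability $e^{-t}$. Hence $\pi:=\Pr[\ell(Z,w_0)>b]\le8t/m$, that is, $\pi\beta\le8\epsilon\alpha$.

*Step 3.* Condition on $w_0$ and $b$. Let $f$ be the truncated loss of Step 3, and write $L=L_1+L_2$ with $L_1=\mathbb Ef$. Then $L_2$ is non-negative and $\pi\beta$-smooth, so $L_1$ is $(\alpha/2)$-strongly convex. Moreover,
$$\|\nabla L_1(w_\star)\|_*^2=\|\nabla L_2(w_\star)\|_*^2\le2\pi\beta L_\star .$$
The minimizer $x_\star$ of $L_1$ therefore satisfies $\alpha\|x_\star-w_\star\|^2\le64\epsilon L_\star$. In particular, $\frac\beta2\|x_\star-w_\star\|^2\le b_\star$.

Together with (6), this gives $\sqrt{f(x_\star)}\le\sqrt b+2\sqrt{b_\star}\le4\sqrt{b_\star}$. Also $\mathbb Ef(x_\star)\le L_\star$. By Lemma 8(a), the gradient conditions of Proposition 9 hold with $s^2=32\beta L_\star$.

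By (2), a group of $m$ examples has at most $17t$ truncated ones, except with probability $e^{-t}$. Thus $\Pr[\mathcal E]\ge1-4e^{-t}$ by Lemma 10. Proposition 9 gives $L_1(w_1)-L_1(x_\star)\le C\epsilon L_\star$, and hence $\alpha\|w_1-w_\star\|^2\le C\epsilon L_\star$. By the smoothness of $L_2$,
$$F(w_1)\le C\epsilon L_\star+\sqrt{2\pi\beta L_\star}\,\|w_1-w_\star\|+\frac{\pi\beta}2\|w_1-w_\star\|^2\le C\epsilon L_\star .$$
The three steps fail with probabilities at most $2e^{-t}$, $2e^{-t}$ and $7e^{-t}$. ∎

Lemma 11 already gives the optimal order. The last two steps of the algorithm provide the constant.

**Proof of Theorem 1.** Condition on a point $w_1$ as in Lemma 11, and define
$$\sigma^2:=2\beta L(w_1),\qquad B:=\frac{\sigma(\sqrt{2t}+46)}{\sqrt N},\qquad r:=\frac{\sigma}{2\alpha}\sqrt{\frac{2t}N},\qquad \xi:=\frac1{2\sqrt t}.$$

*The gradient error.* On the dual space, let
$$\Phi(x):=\sup_v\frac{-\langle x,v\rangle-\xi F(w_\star+v)}{\max\{\|v\|,r\}} .$$
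This function is convex and $1$-Lipschitz. For $g=\nabla\ell(Z,w_1)$ we have $\mathbb E\|g-\mathbb Eg\|_*^2\le4\sigma^2$. Lemma 8(d), applied to $\xi F(w_\star+\cdot)$, gives
$$\mathbb E\Phi(\bar g-\mathbb Eg)\le\frac1r\cdot\frac{2\sigma^2}{\xi\alpha N}\le\frac{6\sigma}{\sqrt N}.$$
By scale invariance, Proposition 6 applies to Step 4 with $y=\sqrt{2\beta\ell(Z,w_1)}$. Thus, with probability at least $1-2e^{-t}$, the error $e:=\nabla L(w_1)-\hat g$ satisfies
$$\langle e,w-w_\star\rangle\le\xi F(w)+B\max\{\|w-w_\star\|,r\}\qquad\text{for all }w. \tag{7}$$

*The corrected objective.* Condition on such an $e$. The functions in Step 5 have expectation $\tilde L:=L-\langle e,\cdot\rangle$. Let $\tilde w$ be its minimizer, and let $\rho:=\|\tilde w-w_\star\|$.

Consider any $w$ with $\tilde L(w)\le\tilde L(\tilde w)+\zeta$. Strong convexity gives
$$\|w-\tilde w\|\le\sqrt{2\zeta/\alpha},\qquad \tilde L(w)\le\tilde L(w_\star)-\alpha\rho^2/2+\zeta .$$
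Combining these with (7), and using $r\le B/(2\alpha)$, we obtain
$$(1-\xi)F(w)\le B\max\{\rho,r\}-\frac{\alpha\rho^2}2+B\sqrt{\frac{2\zeta}\alpha}+\zeta\le\Big(\frac B{\sqrt{2\alpha}}+\sqrt\zeta\Big)^2. \tag{8}$$
Taking $w=\tilde w$ and $\zeta=0$, and using $N\ge m$, shows that
$$\Delta:=F(\tilde w)+F(w_1)\le C\epsilon L_\star .$$

*The optimization error.* Let $h:=\nabla\ell(Z,\tilde w)-\nabla\ell(Z,w_1)$. Since $\mathbb Eh=-\hat g$, the functions in Step 5 have gradient $h-\mathbb Eh$ at $\tilde w$. Comparing both points with $w_\star$, Lemma 8(b) gives
$$\mathbb E\|h\|_*^2\le4\beta\Delta,\qquad\|h\|_*^2\le\beta^2\|\tilde w-w_1\|^2\le4\beta\kappa\Delta\le4\beta\Delta m/t .$$
So Proposition 9 applies with $s^2=16\beta\Delta$. Linear terms do not affect strong convexity, so Lemma 10 controls $\mathcal E$. With probability at least $1-5e^{-t}$, inequality (8) therefore holds for $w=\hat w$ with $\zeta=C\epsilon^2L_\star$. This yields
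$$\sqrt{\frac{(1-\xi)F(\hat w)}{L_\star}}\le\sqrt{\frac{\kappa(1+C\epsilon)}N}\,\big(\sqrt{2t}+46\big)+C\epsilon. \tag{9}$$

*Constants.* We have $n/N\le1+\eta/3$ and $\epsilon\le64\kappa t/(\eta n)$. For any fixed $c>0$, a large enough constant in the sample size condition ensures $\epsilon\le c\eta\sqrt{\kappa t/n}\le c\eta$. For small $c$, the right side of (9) is then at most $\sqrt{(1+\eta/2)\kappa/n}\,(\sqrt{2t}+46)$.

Finally, $(1-\xi)^{-1/2}\le1+\xi$ and $t\le\log(1/\delta)+4$, so
$$(1-\xi)^{-1/2}\big(\sqrt{2t}+46\big)\le\sqrt{2t}+70\le\sqrt2\big(\sqrt{\log(1/\delta)}+52\big).$$
The total failure probability is at most $18e^{-t}\le\delta$. ∎

## 5 Least Squares Linear Regression

### 5.1 Upper Bounds

**Proof of Corollary 4.** For (a), use the norm $\|w\|=\sqrt{w^\top\Sigma w}$, for which $\alpha=1$ and $\beta=R^2$. By the matrix Chernoff bound (Tropp, 2012), the average of $j$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R^2$ has an eigenvalue below $1/2$ with probability at most $de^{-j/(8R^2)}$. Applied to $\Sigma^{-1/2}XX^\top\Sigma^{-1/2}$, this gives $n_0=\lceil8R^2\log(2d)\rceil$.

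For (b), use the Hilbert norm, for which $\alpha=\lambda$, $\beta=V^2+\lambda$ and $n_0=1$. ∎

### 5.2 Optimal Approximation Factor

The lower bound uses Le Cam's two-point method, with an estimate of the testing error that preserves the Hellinger exponent.

**Proof of Theorem 2.** Let $X=\sqrt\kappa\,e_j$ with probability $1/\kappa$ for each standard basis vector $e_j$, and let $X=0$ otherwise. Then $\Sigma=I$ and $R^2=\kappa$, so the assumptions hold as in Section 5.1.

Fix $s>0$. Under $P_\pm$, if $X=\sqrt\kappa\,e_1$, let $Y$ be $\sqrt\kappa$ times a random sign with mean $\pm\tanh s$. Otherwise let $Y=0$. Then
$$L_\pm(w)=\tfrac12\big(\|w\|_2^2\mp2\langle w,e_1\rangle\tanh s+1\big),\qquad L_\star=\frac1{2\cosh^2s}.$$
If $\pm\langle w,e_1\rangle\le0$, then $L_\pm(w)\ge1/2>(1+s^2)L_\star$. For any estimator, under at least one of the two distributions, this occurs with probability at least $\frac12\sum\min\{P_+^n,P_-^n\}$, where the sum is over all samples.

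Let $\rho:=\sum\sqrt{P_+P_-}$ and $Q:=\sqrt{P_+P_-}/\rho$. By the weighted AM–GM inequality,
$$\rho=1-\frac1\kappa+\frac1{\kappa\cosh s}\ge(\cosh s)^{-1/\kappa}\ge e^{-s^2/(2\kappa)}.$$
Under $Q^n$, the variable $U:=\frac12\log(P_+^n/P_-^n)$ is a sum of independent symmetric terms in $\{0,\pm s\}$. Each term is non-zero with probability $1/(\kappa\rho\cosh s)\le1/\kappa$. With $x:=s\sqrt{n/\kappa}$, Jensen's inequality gives
$$\sum\min\{P_+^n,P_-^n\}=\rho^n\,\mathbb E_{Q^n}e^{-|U|}\ge e^{-x^2/2-x}>e^{-(x+1)^2/2}.$$
Choose $s$ so that $x=\sqrt{2\log(1/(2\delta))}-1$, which is positive for $\delta<1/4$. ∎

**Remark (sample size).** Neither term in the sample size condition of Theorem 1 can be dropped. Take the same design with $\kappa\ge2$ and $Y=\langle w_\star,X\rangle$, where $w_\star\in\{-1,1\}^d$. Here $L_\star=0$, so any finite approximation factor requires exact recovery. If a basis direction is missing from the sample, its coordinate can only be guessed. A given direction is missing with probability $(1-1/\kappa)^n$, which forces $n=\Omega(\kappa\log(1/\delta))$ for small $\delta$. The coupon collector bound forces $n=\Omega(\kappa\log d)$, which is the order of $n_0$.

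## 6 Conclusion

For smooth convex losses with a strongly convex expectation, the optimal high-probability approximation factor is $1+(2+o(1))\kappa\log(1/\delta)/n$. The lower bound uses bounded data on the real line. Thus heavy tails, an unknown noise level and the geometry of the space have no first-order cost in the worst case.

The guarantees are statistical. Step 1 of Algorithm 1 is a combinatorial minimization, and the lower-order constants are large. The regression results allow heavy-tailed responses but require bounded covariates. The exact factor when $n$ is a fixed multiple of $\kappa\log(1/\delta)$ remains to be determined.

## Appendix A. Proof of Theorem 3

Let $k:=\lceil C\log(2/\delta)\rceil$, and form $5k$ groups of size $m:=\lfloor n/(5k)\rfloor\ge n_\alpha$. In this appendix, $\epsilon:=\kappa/m$ and $c:=\min\{1,1/\epsilon\}$. We must find $\hat w$ with $F(\hat w)\le C\epsilon L_\star$.

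*Candidates.* Each of $k$ candidates uses three groups. Let $\Psi$ be the total loss on the first two, and let $\mathcal E$ be the event that both have $\alpha$-strongly convex empirical loss. Then $\Pr[\mathcal E]\ge1/4$.

Let $x_0$ minimize $H_0:=\Psi$. With $Z_1,\dots,Z_m$ the third group, let $x_i$ minimize
$$H_i:=\Psi+c\sum_{j\le i}\langle\nabla\ell(Z_j,x_{j-1}),\cdot\rangle .$$
The candidate is $\bar x:=\frac1m\sum_{i<m}x_i$. Put $\Delta_i:=H_i(w_\star)-H_i(x_i)$.

Identity (4) and Lemma 8(a,d) give $\mathbb E[\Delta_0\mathbf 1_{\mathcal E}]\le2\kappa L_\star$. Also $\Delta_0\le\Psi(w_\star)$, whose mean is $2mL_\star$. Hence $\mathbb E[\Delta_0\mathbf 1_{\mathcal E}]\le2c\kappa L_\star$. On $\mathcal E$, Lemma 8(a,c) and the convexity of $L$ give
$$\mathbb E[\Delta_i-\Delta_{i-1}\mid\text{past}]\le-cF(x_{i-1})+\frac{c^2\epsilon}2L(x_{i-1})\le-\frac c2F(x_{i-1})+\frac{c\epsilon}2L_\star .$$
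Sum these inequalities, and use $\Delta_i\ge\alpha m\|x_i-w_\star\|^2$ and $c\kappa\le m$. This gives
$$\mathbb E[F(\bar x)\mathbf 1_{\mathcal E}]\le6\epsilon L_\star,\qquad\mathbb E[\alpha\|\bar x-w_\star\|^2\mathbf 1_{\mathcal E}]\le3L_\star .$$
By Markov's inequality, with probability at least $1/8$, both $F(\bar x)\le96\epsilon L_\star$ and $\alpha\|\bar x-w_\star\|^2\le48L_\star$. Call such a candidate *good*. The set $W$ of candidates contains a good one except with probability $e^{-k/8}$.

*Validation.* Let $T$ be a fresh group, and let $w,w'\in W\cup\{w_\star\}$. By Lemma 8(a) and Chebyshev's inequality, with probability at least $3/4$,
$$|L_T(w)-L_T(w')-L(w)+L(w')|\le\sqrt{2\beta/m}\,\|w-w'\|\big(\sqrt{L(w)}+\sqrt{L(w')}\big). \tag{10}$$
Also $L_T(w)\le4L(w)$ with probability at least $3/4$. Use $k$ validation groups. By Hoeffding's inequality, except with probability $2(k+1)^2e^{-k/8}$, each of these inequalities holds on more than half of them.

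*Selection when $\epsilon\le1/64$.* Say that $w$ beats $w'$ if $L_T(w)\le L_T(w')$ on at least half of the validation groups. In that case let $G:=F(w)+F(w')$. Since $\|w-w'\|^2\le4G/\alpha$, inequality (10) gives
$$F(w)-F(w')\le\sqrt{16\epsilon G(2L_\star+G)}\le G/2+32\epsilon L_\star .$$
Thus $F(w)\le3F(w')+64\epsilon L_\star$. Every finite tournament has a vertex that reaches all others in at most two steps. Return such a candidate. It reaches a good one, so $F(\hat w)\le C\epsilon L_\star$.

*Selection when $\epsilon>1/64$.* Of the remaining $k$ groups, keep those whose empirical loss is $\alpha$-strongly convex. At least $k/4$ are kept, except with probability $e^{-k/8}$. Conditionally on being kept, a group has $L_T(w_\star)\le6L_\star$ with probability at least $2/3$. Its minimizer is then within $\sqrt{12L_\star/\alpha}$ of $w_\star$.

We now use the selection rule of Hsu and Sabato (2016, Proposition 9). Given $j$ independent points, each within distance $r$ of $w_\star$ with probability at least $2/3$, it returns a point within $3r$ with probability at least $1-e^{-j/18}$, without knowing $r$. This gives a point $u$ with $\alpha\|u-w_\star\|^2\le108L_\star$.

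Return the candidate that minimizes
$$\operatorname{median}_TL_T(w)+\beta\|w-u\|^2/m,$$
where the median is over the validation groups. This score is at most $C\epsilon L_\star$ for a good candidate, and hence for $\hat w$. On some validation group, $L_T(\hat w)$ is at most its median and (10) holds for the pair $(\hat w,w_\star)$. The AM–GM inequality then gives
$$L(\hat w)\le2L_T(\hat w)+2L_\star+8\beta\|\hat w-w_\star\|^2/m\le C\epsilon L_\star .$$
In both cases, the failure probability is $O(k^2e^{-k/72})$, which is at most $\delta$ by the choice of $k$. ∎
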